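# A Short Primal Proof of Exact Recovery for Quadratic Regression Under Sparse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Molybog, Madani and Lavaei gave conditions under which a penalized semidefinite program, or its second-order cone counterpart, solves a system of quadratic equations exactly despite gross errors in some of them. Their argument constructs a dual certificate for each program. We prove their main theorems by comparing objective values directly. The deterministic theorem follows from one matrix identity and the inequality of arithmetic and geometric means, with no use of duality. The Gaussian theorem follows from the same identity and a classical estimate for Gaussian matrices. Both are obtained for both cones, with thresholds no larger than the original ones. In the Gaussian model, a bounded amount of prior information suffices for any fixed fraction of randomly placed errors below one half.

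**Keywords:** quadratic regression, conic relaxation, exact recovery, outliers

## 1. Introduction

In quadratic regression, an unknown vector $\mathbf x\in\mathbb R^n$ is observed through the numbers

$$y_r=\mathbf x^T\mathbf M_r\mathbf x+\eta_r,\qquad r=1,\dots,m, \tag{1}$$

where the symmetric matrices $\mathbf M_r$ are known. We consider errors $\eta_r$ that vanish for most $r$ and are otherwise unrestricted. This model covers phase retrieval with outliers and the estimation of grid voltages from partly faulty sensors.

For linear measurements, such errors can be removed by minimizing the $\ell_1$ norm of the residual (Candès and Tao, 2005). Dwork et al. (2007) and Karmalkar and Price (2019) analyze this estimator by comparing the mass of a perturbation on the clean and the corrupted measurements. Bhatia et al. (2015) study hard thresholding instead, under the subset strong convexity and smoothness conditions that appear below.

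For phase retrieval, Candès et al. (2013) replace $\mathbf x\mathbf x^T$ by a positive semidefinite variable and split its deviation into a tangent part and a semidefinite remainder. Hand (2017), Li et al. (2017) and Huang et al. (2023) extend this approach to outliers, using approximate dual certificates for rank-one Gaussian measurements. Kabanava et al. (2016) treat low-rank recovery without certificates, through null space properties.

Molybog et al. (2020), abbreviated MML below, allow arbitrary matrices $\mathbf M_r$ and build a prior guess of $\mathbf x$ into the objective. Their main results are a deterministic guarantee (Theorem 10) and its Gaussian counterpart (Theorem 13). Apart from its conference version (Molybog et al., 2018), we know of no other treatment of these results. The argument for Theorem 10 passes through twelve lemmas. It derives the two dual programs, finds a Slater point for each, defines multipliers by a pseudoinverse, and verifies their feasibility.

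### 1.1 Contributions and Organization

We prove both theorems without any of these steps. A feasible point is described by a tangent vector $\mathbf h$ and a number $p\ge0$. We show that its objective value exceeds that of the true solution by at least a positive combination of $\|\mathbf h\|_2$ and $p$, which gives optimality and uniqueness at once.

The tangent splitting and the comparison of $\ell_1$ masses come from the works above. We also use, and reprove, a tail inequality from sparse approximation (Gilbert et al., 2007; Foucart and Rauhut, 2013, Theorem 2.5). Two choices make the proof short. First, the remainder is built from rank-two projections, so that one identity serves both cones. Second, the tail inequality is applied to the whole change in the measurements, remainder included.

Section 2 sets up the problem, and Section 3 describes the two programs. Section 4 contains the recovery theorems and points out an invalid step in the original argument that our proof avoids. Section 5 concludes, and the appendices prove the remaining lemmas. No result of MML is used.

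### 1.2 Notation

$\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, with $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A\mathbf B)$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $\|\mathbf A\|_2$ is the spectral norm. The coordinate vectors are $\mathbf e_i$. A subscript $\mathcal S$ selects the entries of a vector, or the columns of a matrix, indexed by $\mathcal S$. A standard Gaussian matrix or vector has independent $\mathcal N(0,1)$ entries.

## 2. Problem Formulation and Preliminaries

As in the theorems of MML, the data are real and $n\ge2$. Let $\mathcal B$ be the support of $\boldsymbol\eta$ (the bad measurements) and $\mathcal G$ its complement (the good ones). Put

$$N=|\mathcal B|,\qquad g=|\mathcal G|=m-N,\qquad s=\sqrt g+\sqrt N .$$

The task is to find $\mathbf x\mathbf x^T$ and $\boldsymbol\eta$ without knowing $\mathcal B$. A prior guess of $\mathbf x$ is encoded in a matrix $\mathbf M\in\mathbb S^n$. Of the properties that MML require of $\mathbf M$, we need only that the number $\kappa$ defined in Section 3 is positive, and we assume this throughout.

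## 3. Conic Optimization Methods

For a cone $\mathcal C\subset\mathbb S^n$ and a parameter $\mu>0$, the penalized program is

$$\begin{aligned}\underset{\mathbf W\in\mathcal C,\ \boldsymbol\nu\in\mathbb R^m}{\text{minimize}}\quad&\langle\mathbf W,\mathbf M\rangle+\mu\|\boldsymbol\nu\|_1\\ \text{subject to}\quad&\langle\mathbf W,\mathbf M_r\rangle+\nu_r=y_r,\qquad r=1,\dots,m.\end{aligned}\tag{2}$$

We call it *exact* if $(\mathbf x\mathbf x^T,\boldsymbol\eta)$ is its unique solution. To each $\mathbf W$ we attach the vector $\mathbf u\in\mathbb R^m$ with entries

$$u_r=\langle\mathbf W-\mathbf x\mathbf x^T,\mathbf M_r\rangle .$$

The equality constraints then read $\boldsymbol\nu=\boldsymbol\eta-\mathbf u$. Each of the two cones comes with a matrix $\mathbf J\in\mathbb R^{l\times m}$, a vector $\mathbf d\in\mathbb R^l$, and two numbers $\kappa$ and $L$.

### 3.1 Penalized Semidefinite Programming

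In the penalized SDP, $\mathcal C$ is the positive semidefinite cone. Here $l=n$ and

$$\mathbf J=[\mathbf M_1\mathbf x\ \cdots\ \mathbf M_m\mathbf x],\qquad \mathbf d=\mathbf M\mathbf x,\qquad \kappa=\lambda_n(\mathbf M)+\lambda_{n-1}(\mathbf M),\qquad L=2\max_r\|\mathbf M_r\|_2 .$$

The following lemma says that $\mathbf u$ can leave the row space of $\mathbf J$ only at a proportional cost in the objective.

**Lemma 1** *Suppose that $\mathbf J$ has no zero row. For every $\mathbf W\in\mathcal C$ other than $\mathbf x\mathbf x^T$, there are $\mathbf h\in\mathbb R^l$ and $p\ge0$, not both zero, such that*

$$\|\mathbf u-\mathbf J^T\mathbf h\|_\infty\le Lp,\qquad \langle\mathbf W-\mathbf x\mathbf x^T,\mathbf M\rangle\ge\mathbf d^T\mathbf h+\kappa p. \tag{3}$$

**Proof** See Appendix A. ∎

### 3.2 Penalized Second-Order Cone Programming

In the penalized SOCP, $\mathcal C$ consists of the matrices $\mathbf W$ whose $2\times2$ principal submatrices $\mathbf W^{ij}$, $i<j$, are positive semidefinite.

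**Definition 2** *A decomposition of $\mathbf A\in\mathbb S^n$ is a family $\{\mathbf A^{ij}\}_{i<j}$ in $\mathbb S^2$ with $\mathbf A=\sum_{i<j}[\mathbf e_i\ \mathbf e_j]\mathbf A^{ij}[\mathbf e_i\ \mathbf e_j]^T$.*

Fix decompositions $\{\mathbf M^{ij}\}$ of $\mathbf M$ and $\{\mathbf M_r^{ij}\}$ of each $\mathbf M_r$, and write $\mathbf x^{ij}=(x_i,x_j)^T$. Stack the vectors $\mathbf M^{ij}\mathbf x^{ij}$ to form $\mathbf d$, and the vectors $\mathbf M_r^{ij}\mathbf x^{ij}$ to form column $r$ of $\mathbf J$. Then $l=n^2-n$, and up to the order of the rows these are the $\tilde{\mathbf d}$ and $\tilde{\mathbf J}$ of MML. Set

$$\kappa=\min_{i<j}\operatorname{tr}\mathbf M^{ij},\qquad L=\max_{r,\ i<j}|\operatorname{tr}\mathbf M_r^{ij}| .$$

**Lemma 3** *With these definitions, Lemma 1 also holds for the penalized SOCP.*

**Proof** See Appendix B. ∎

## 4. Main Results

From here on, every statement applies to both programs. The quality of the prior guess is measured by

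$$\alpha=\frac{\kappa}{L\|\mathbf d\|_2},$$

where a positive number divided by zero is read as $+\infty$. Depending on the cone, this is the quantity $\alpha_{\rm SDP}$ or $\alpha_{\rm SOCP}$ of MML. Both theorems rest on one property of $\mathbf J$.

**Definition 4** *The matrix $\mathbf J$ has margin $\rho>0$ at scale $c>0$ if, for all $\mathbf u\in\mathbb R^m$ and $\mathbf h\in\mathbb R^l$,*

$$\|\mathbf u_{\mathcal G}\|_1-\|\mathbf u_{\mathcal B}\|_1\ \ge\ c\left(\rho\|\mathbf h\|_2-s\|\mathbf u-\mathbf J^T\mathbf h\|_\infty\right). \tag{4}$$

**Lemma 5** *Suppose that $\mathbf J$ has margin $\rho$ at scale $c$ and that $\alpha>s/\rho$. Then (2) is exact for every $\mu$ in the nonempty interval*

$$\frac{\|\mathbf d\|_2}{c\rho}<\mu<\frac{\kappa}{csL}. \tag{5}$$

**Proof** The interval is nonempty because $\alpha>s/\rho$. If row $i$ of $\mathbf J$ were zero, (4) would fail for $\mathbf u=\mathbf 0$ and $\mathbf h=\mathbf e_i$. Hence Lemma 1 or Lemma 3 applies to every feasible point other than $(\mathbf x\mathbf x^T,\boldsymbol\eta)$. By (3), the triangle inequality and (4), the objective value of such a point exceeds that of $(\mathbf x\mathbf x^T,\boldsymbol\eta)$ by

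$$\begin{aligned}\langle\mathbf W-\mathbf x\mathbf x^T,\mathbf M\rangle+\mu\left(\|\boldsymbol\eta-\mathbf u\|_1-\|\boldsymbol\eta\|_1\right)&\ge\mathbf d^T\mathbf h+\kappa p+\mu\left(\|\mathbf u_{\mathcal G}\|_1-\|\mathbf u_{\mathcal B}\|_1\right)\\&\ge(\mu c\rho-\|\mathbf d\|_2)\|\mathbf h\|_2+(\kappa-\mu csL)\,p\ >\ 0.\qquad∎\end{aligned}$$

### 4.1 Deterministic Bound

We first allow the errors to occupy any $N$ positions. The hypotheses are those of Bhatia et al. (2015), in the normalization used by MML.

**Definition 6** *The matrix $\mathbf J$ has subset strong convexity (SSC) at level $k$ with constant $\gamma$ if $\|\mathbf J_{\mathcal S}^T\mathbf h\|_2\ge\gamma\|\mathbf h\|_2$ for all $\mathbf h$ and all $|\mathcal S|=k$. It has subset strong smoothness (SSS) at level $k$ with constant $\Gamma$ if $\|\mathbf J_{\mathcal S}^T\mathbf h\|_2\le\Gamma\|\mathbf h\|_2$ for all such $\mathbf h$ and $\mathcal S$.*

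**Theorem 7** *Suppose that $\mathbf J$ has SSC at level $m-N$ with constant $\gamma$ and SSS at level $N$ with constant $\Gamma$, where $\gamma>\Gamma\ge0$. If*

$$\alpha>\frac{\sqrt{m-N}+\sqrt N}{\gamma-\Gamma}, \tag{6}$$

*then (2) is exact for some $\mu>0$ that does not depend on the positions or values of the errors. In particular, this holds under the condition of Theorem 10 of MML,*

$$\alpha>\frac{\left(\sqrt N\,\frac\Gamma\gamma+1-\frac\Gamma\gamma\right)\sqrt{m-N}+N}{\gamma-\Gamma}. \tag{7}$$

**Proof** Lemma 8 below gives the margin $\gamma-\Gamma$, so Lemma 5 proves the first claim. For $N\ge1$, the parenthesis in (7) is at least $1$ and $N\ge\sqrt N$, so (7) implies (6). For $N=0$, (7) reads $\alpha>\sqrt m/\gamma$. This is (6) with $\Gamma=0$, which is a valid constant at level $0$. ∎

**Lemma 8** *Under the SSC and SSS hypotheses of Theorem 7, $\mathbf J$ has margin $\gamma-\Gamma$ at scale $c=\max\{1,2\sqrt N\}$.*

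**Proof** See Appendix C. ∎

MML state the requirement $\gamma>\Gamma$ in their Lemma 11 and leave it implicit in their Theorem 10. It cannot be dropped. Take $n=2$, $\mathbf x=\mathbf e_1$, $\mathbf M_r=\left[\begin{smallmatrix}1&r\\r&0\end{smallmatrix}\right]$ for $r=1,\dots,4$, and $\boldsymbol\eta=(0,0,-1,-1)^T$. Any two columns of $\mathbf J$ are independent, so SSC holds with some $\gamma>0$, and a large $\Gamma$ makes the right side of (7) negative. Yet $\mathbf W=\mathbf 0$ is at least as good as $\mathbf x\mathbf x^T$ for every $\mathbf M\succeq0$ and every $\mu$.

The original proofs of both theorems rely on Lemma 26 of MML. Its fourth auxiliary inequality bounds the maximum absolute row sum of a matrix by the spectral norm, which is not valid. The lemma itself fails for $\mathbf J_{\mathcal G}=[3]$, $\mathbf J_{\mathcal B}=[2\ \ 2]$, $\mathbf d=1$ and $\boldsymbol\lambda_{\mathcal B}=(\mu,\mu)^T$. Its hypotheses hold for large $\alpha$, but its multiplier $\lambda_{\mathcal G}=-(4\mu+1)/3$ violates the asserted bound $|\lambda_{\mathcal G}|<\mu$ for every $\mu>0$. Theorems 7 and 9 show that the two main theorems are nevertheless true. Our range (5) for $\mu$ differs from the ranges in Lemmas 11 and 14 of MML, about which we make no claim.

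### 4.2 Stochastic Bound

We now take $\mathbf J$ to be standard Gaussian and choose $\mathcal B$ independently of it, for instance uniformly among the sets of size $N$. The values of the errors may depend on all the data. Since $\alpha$ is also random, the guarantee takes the form of an event on which a lower bound for $\alpha$ implies exactness.

For $\delta\in(0,1)$, put

$$\sigma=\sqrt l+\sqrt{2\log(1/\delta)},\qquad \rho_\delta=\sqrt g-\sqrt N-3\sigma .$$

The condition of MML is written in terms of

$$\tau=\min_{0<t<1/2}\frac{2\sqrt6\,e\sqrt{l\log(3/t)+\log(2/\delta)}}{1-2t},\qquad a_\pm=\sqrt{\sqrt g\pm\tau},\qquad b=\sqrt{\sqrt N+\tau}.$$

It presupposes that $a_-$ is real and that the denominator in (9) below is positive, which is the analogue of $\gamma>\Gamma$.

**Theorem 9** *In this model, there is an event of probability at least $(1-\delta)^2$ on which (2) is exact for some $\mu>0$ whenever*

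$$\rho_\delta>0\qquad\text{and}\qquad\alpha>\frac{\sqrt g+\sqrt N}{\rho_\delta}. \tag{8}$$

*In particular, this holds under the condition of Theorem 13 of MML,*

$$\alpha>\frac{g^{1/4}-N^{1/4}b/a_-+\left(N^{3/4}b+Ng^{-1/4}a_+\right)/a_-}{a_--N^{1/4}g^{-1/4}b}. \tag{9}$$

**Proof** The first claim follows from Lemma 5 and Lemma 10 below. To deduce (8) from (9), note that $\sigma^2\le3(l+\log(1/\delta))$ by the Cauchy–Schwarz inequality. Thus $\tau^2\ge8e^2\sigma^2$, and so $\tau\ge6\sigma$. Multiply the numerator and denominator in (9) by $g^{1/4}$. Since $N$ is an integer, the numerator becomes

$$\sqrt g+\frac{g^{1/4}b}{a_-}\left(N^{3/4}-N^{1/4}\right)+N\frac{a_+}{a_-}\ \ge\ \sqrt g+N\ \ge\ \sqrt g+\sqrt N .$$

The denominator, which is positive, becomes

$$\sqrt{g-\tau\sqrt g}-\sqrt{N+\tau\sqrt N}\ \le\ \sqrt g-\frac\tau2-\sqrt N\ \le\ \rho_\delta.\qquad∎$$

**Lemma 10** *If $\rho_\delta>0$, then with probability at least $(1-\delta)^2$ the matrix $\mathbf J$ has margin $\rho_\delta$, at a scale depending only on $g$ and $N$.*

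**Proof** See Appendix C. ∎

The right side of (9) is at least $1+N/\sqrt g$, so for bounded $\alpha$ it admits only $O(\sqrt m)$ errors. By contrast, if $N/m\to\theta<1/2$ and $l+\log(1/\delta)=o(m)$, the threshold in (8) tends to the constant

$$\frac{\sqrt{1-\theta}+\sqrt\theta}{\sqrt{1-\theta}-\sqrt\theta}.$$

## 5. Conclusion

The recovery theorems for the penalized SDP and SOCP follow from a direct comparison of objective values. The cone enters only through (3), and the assumptions on $\mathbf J$ enter only through (4). Since no dual solution is constructed, the nondegeneracy conditions on the prior guess in Lemmas 1 and 6 of MML are not needed. The argument also lowers the thresholds on $\alpha$, which in the Gaussian model remain bounded for any fixed error fraction below one half.

## Appendix A.

**Proof of Lemma 1** Since $\mathbf J\ne\mathbf 0$, we have $\mathbf x\neq\mathbf 0$. Put $\mathbf v_1=\mathbf x/\|\mathbf x\|_2$, and let $\mathbf v_2,\dots,\mathbf v_n$ be an orthonormal basis of $\mathbf x^\perp$ that diagonalizes the quadratic form of $\mathbf W$ on that subspace. For $k\ge2$, put $p_k=\mathbf v_k^T\mathbf W\mathbf v_k\ge0$, and let $p=\sum_{k\ge2}p_k$.

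In the basis $\mathbf v_1,\dots,\mathbf v_n$, the symmetric matrix

$$\mathbf W-\mathbf x\mathbf x^T-\sum_{k\ge2}p_k\left(\mathbf v_1\mathbf v_1^T+\mathbf v_k\mathbf v_k^T\right)$$

vanishes outside its first row and column. It therefore equals $\frac12(\mathbf x\mathbf h^T+\mathbf h\mathbf x^T)$ for some $\mathbf h$. Hence, for every $\mathbf A\in\mathbb S^n$,

$$\langle\mathbf W-\mathbf x\mathbf x^T,\mathbf A\rangle=\mathbf h^T\mathbf A\mathbf x+\sum_{k\ge2}p_k\left(\mathbf v_1^T\mathbf A\mathbf v_1+\mathbf v_k^T\mathbf A\mathbf v_k\right). \tag{10}$$

Each parenthesis is a combination of the eigenvalues of $\mathbf A$ with weights in $[0,1]$ that sum to $2$. It is thus at most $2\|\mathbf A\|_2$ in absolute value, and at least $\lambda_n(\mathbf A)+\lambda_{n-1}(\mathbf A)$ (Fan, 1949). Taking $\mathbf A=\mathbf M_r$ and $\mathbf A=\mathbf M$ gives (3). If $\mathbf h$ and $p$ both vanish, then (10) forces $\mathbf W=\mathbf x\mathbf x^T$. ∎

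## Appendix B.

**Proof of Lemma 3** Every $\mathbf x^{ij}$ is nonzero, because $\mathbf J$ has no zero row. Apply (10) in dimension two to $\mathbf W^{ij}$ and $\mathbf x^{ij}$, obtaining $\mathbf h^{ij}$ and $p^{ij}\ge0$. In this dimension the parenthesis in (10) is the trace. Summing over the pairs, for any decomposition of any $\mathbf A$,

$$\langle\mathbf W-\mathbf x\mathbf x^T,\mathbf A\rangle=\sum_{i<j}(\mathbf h^{ij})^T\mathbf A^{ij}\mathbf x^{ij}+\sum_{i<j}p^{ij}\operatorname{tr}\mathbf A^{ij}.$$

Stack the $\mathbf h^{ij}$ into $\mathbf h$ and put $p=\sum_{i<j}p^{ij}$. Taking $\mathbf A=\mathbf M_r$ and $\mathbf A=\mathbf M$ gives (3). As before, $\mathbf h$ and $p$ both vanish only if $\mathbf W=\mathbf x\mathbf x^T$. ∎

## Appendix C.

In both proofs, $\mathbf u$ and $\mathbf h$ are arbitrary and $\varepsilon=\|\mathbf u-\mathbf J^T\mathbf h\|_\infty$.

**Proof of Lemma 8** Let $\mathcal S$ index the $g$ entries of $\mathbf u$ of smallest magnitude. Each of the other $N$ entries has magnitude at least $\|\mathbf u_{\mathcal S}\|_\infty$, so

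$$\|\mathbf u\|_1\ge N\|\mathbf u_{\mathcal S}\|_\infty+\|\mathbf u_{\mathcal S}\|_1\ge2\sqrt{N\|\mathbf u_{\mathcal S}\|_\infty\|\mathbf u_{\mathcal S}\|_1}\ge2\sqrt N\,\|\mathbf u_{\mathcal S}\|_2 .$$

Since also $\|\mathbf u\|_1\ge\|\mathbf u_{\mathcal S}\|_2$, we have $\|\mathbf u\|_1\ge c\|\mathbf u_{\mathcal S}\|_2$. The Cauchy–Schwarz inequality gives $2\|\mathbf u_{\mathcal B}\|_1\le c\|\mathbf u_{\mathcal B}\|_2$. Using SSC on $\mathcal S$ and SSS on $\mathcal B$, we obtain

$$\begin{aligned}\|\mathbf u_{\mathcal G}\|_1-\|\mathbf u_{\mathcal B}\|_1=\|\mathbf u\|_1-2\|\mathbf u_{\mathcal B}\|_1&\ge c\left(\|\mathbf u_{\mathcal S}\|_2-\|\mathbf u_{\mathcal B}\|_2\right)\\&\ge c\left(\gamma\|\mathbf h\|_2-\sqrt g\,\varepsilon-\Gamma\|\mathbf h\|_2-\sqrt N\,\varepsilon\right).\end{aligned}$$

This is (4). ∎

The Gaussian case uses two classical facts, in place of the singular value bounds cited by MML. Let $\mathbf A\in\mathbb R^{k\times l}$ and $\boldsymbol\xi\in\mathbb R^k$ be standard Gaussian, and let $\phi$ be a seminorm on $\mathbb R^k$ with $\phi(\mathbf v)\le R\|\mathbf v\|_2$. The inequalities of Chevet and Gordon (Gordon, 1985; Ledoux and Talagrand, 1991, Section 3.3) state that

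$$\mathbb E\phi(\boldsymbol\xi)-R\sqrt l\ \le\ \mathbb E\min_{\|\mathbf h\|_2=1}\phi(\mathbf A\mathbf h)\ \le\ \mathbb E\max_{\|\mathbf h\|_2=1}\phi(\mathbf A\mathbf h)\ \le\ \mathbb E\phi(\boldsymbol\xi)+R\sqrt l .$$

Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) states that an $R$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Rt$ with probability at most $e^{-t^2/2}$. The minimum and maximum above are $R$-Lipschitz in the entries of $\mathbf A$. Hence each of the bounds

$$\min_{\|\mathbf h\|_2=1}\phi(\mathbf A\mathbf h)\ge\mathbb E\phi(\boldsymbol\xi)-R\sigma,\qquad \max_{\|\mathbf h\|_2=1}\phi(\mathbf A\mathbf h)\le\mathbb E\phi(\boldsymbol\xi)+R\sigma \tag{11}$$

holds with probability at least $1-\delta$.

**Proof of Lemma 10** The hypothesis $\rho_\delta>0$ gives $g>N$ and $g>9$. Condition on $\mathcal B$, so that $\mathbf J_{\mathcal G}$ and $\mathbf J_{\mathcal B}$ are independent standard Gaussian matrices. Put $\omega=\mathbb E|\xi_1|=\sqrt{2/\pi}$.

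Let $\phi$ be a seminorm on $\mathbb R^g$, chosen below, with $\phi(\mathbf v)\le\|\mathbf v\|_1$ and $\phi(\mathbf v)\le q\|\mathbf v\|_\infty$. Put $w=\mathbb E\phi(\boldsymbol\xi)$. Apply the lower bound in (11) to $\phi$ and $\mathbf J_{\mathcal G}^T$ with $R=\sqrt g$. Apply the upper bound to the $\ell_1$ norm and $\mathbf J_{\mathcal B}^T$ with $R=\sqrt N$; this step is trivial if $N=0$. With probability at least $(1-\delta)^2$ both hold, and then for all $\mathbf u$ and $\mathbf h$,

$$\begin{aligned}\|\mathbf u_{\mathcal G}\|_1-\|\mathbf u_{\mathcal B}\|_1&\ge\phi(\mathbf J_{\mathcal G}^T\mathbf h)-q\varepsilon-\|\mathbf J_{\mathcal B}^T\mathbf h\|_1-N\varepsilon\\&\ge(w-\omega N-s\sigma)\|\mathbf h\|_2-(q+N)\varepsilon .\end{aligned}$$

This implies (4) with $\rho=\rho_\delta$, provided that

$$w-\omega N\ge c(\sqrt g-\sqrt N),\qquad s\le3c,\qquad q+N\le cs. \tag{12}$$

If $N\ge g/4$, take $\phi=\|\cdot\|_1$, $q=g$ and $c=\omega s$. Then $w=\omega g$, so the first relation in (12) is an equality. The other two follow from $\omega>2/3$ and $s^2\ge2g+N\ge\frac32(g+N)$.

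If $N<g/4$, take $q=\lfloor g/2\rfloor$, $c=\sqrt g/2$ and

$$\phi(\mathbf v)=\sum_{i=1}^q\max\{|v_{2i-1}|,|v_{2i}|\}.$$

The identity $\max\{|\xi_1|,|\xi_2|\}=\frac12(|\xi_1+\xi_2|+|\xi_1-\xi_2|)$ gives $w=\sqrt2\,\omega q\ge(g-1)/\sqrt\pi\ge g/2$, where the last step uses $g>9$. Thus $q\le c\sqrt g\le w$. Moreover $\sqrt N\le c$, so $N\le c\sqrt N$ and $s\le3c$. Since $\omega<1$, all three relations in (12) follow. ∎
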